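# A Short Proof of the Deviation Bound for Robust Information Theoretic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that ranks actions by mutual information (MI) usually has to estimate that reward from samples. Zheng, Pacheco and Fisher (2018) bound the finite-sample error of two nested estimators, one empirical and one robust. We give a short, self-contained proof of their bound, with the same constants and sample size condition. The setting is also the same: independent samples, finite MI, and log-ratios of finite variance, with the robust estimator tuned to that variance. The proof simplifies Catoni's exponential moment argument. After completing a square, each tail is bounded by one product whose expectation is computed exactly. As a complement, we find the worst-case tail of the robust estimator, over all laws of given variance, to within an absolute constant factor on the range covered by the bound.

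## 1. Introduction

When measurements are expensive, it is worth computing which one will be most informative. Measuring the value of an experiment by MI goes back to Lindley (1956). In most models MI must be approximated, and a standard approximation nests one Monte Carlo estimate inside another (Rainforth et al., 2018). The reliability of a plan then depends on the error of this approximation at finite sample sizes.

Zheng et al. (2018) address the issue by replacing sample averages with the M-estimator of Catoni (2012). Their main guarantee, Proposition 3 of that paper, confines the error to an explicit interval around a bias term. This is the result we reprove. Their asymptotic statements are neither used nor treated here.

The substance of the guarantee is the robust case, for which they follow Catoni. He bounds the estimating function at every location, and then solves a quadratic equation to find where the bound changes sign. The shortest earlier derivation we know of this particular radius, by Lugosi & Mendelson (2019, Sec. 2.2), takes the same route. Wang & Ramdas (2023) extend the method to confidence sequences. More recently, van Parys & Zwart (2026) apply it at a fixed error margin to design optimal estimators, and Rubtsov (2026) uses products of quadratic factors to handle an estimated scale.

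Our proof keeps Catoni's quadratic majorant and, like the last two works, evaluates a product at a fixed margin. The simplification comes from writing the majorant as a sum of squares. The square root in the deviation bound is then just the mean of the variable being squared. No bound on the estimating function is needed, and no equation has to be solved. The underlying method remains Catoni's, and Sec. 5 says exactly which steps are removed.

## 2. Robust Estimation for Planning

We begin by recalling the reward and its two estimators. Throughout, we fix a planning stage and a candidate action, and omit both the action and past observations from the notation.

### 2.1. Information Reward

Let $p(x)$ be the current posterior, $p(y\mid x)$ the likelihood of the next measurement, and $p(y)$ its predictive density. The reward is

$$
I=\mathbb E\left[\log\frac{p(y\mid x)}{p(y)}\right]. \tag{1}
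$$

### 2.2. Nested Sampling

Independently for $i=1,\dots,N$, draw a pair $(x^i,y^i)\sim p(x,y)$ and a separate, independent batch $\boldsymbol x^i$ of $M$ i.i.d. samples from $p(x)$. These give the i.i.d. *scores*

$$
\theta^i=\log\frac{p(y^i\mid x^i)}{\hat p(y^i;\boldsymbol x^i)}. \tag{2}
$$

Here $\hat p(y;\boldsymbol x)$ estimates $p(y)$. It may be the average or the M-estimate of the likelihoods $p(y\mid x^j)$ over the batch, or any other fixed nonnegative measurable function. The *empirical* estimator of MI is $\hat I_{NM}=\frac1N\sum_i\theta^i$.

Write $\sigma^2$ for the variance of the distribution of a score. We assume that $I<\infty$ and $0<\sigma^2<\infty$. These conditions are implicit in the original statement, which needs them to define the error and the tuning parameter below. (If $\sigma=0$, both estimators equal the mean score almost surely, for any positive tuning parameter.)

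### 2.3. The M-Estimator

Catoni's influence function is

$$
\psi(z)=\begin{cases}\log(1+z+z^2/2), & z\ge0,\\ -\log(1-z+z^2/2), & z<0.\end{cases} \tag{3}
$$

It is continuous, odd and strictly increasing. The *robust* estimator $\hat I_{NM}$ is the unique solution of

$$
\sum_{i=1}^N\psi\big(\alpha(\theta^i-\hat I_{NM})\big)=0,\qquad \alpha=\sqrt{\frac{2}{N\sigma^2}}. \tag{4}
$$

## 3. Finite-Sample Properties

The error has a systematic part, caused by the inner estimate, and a random part. The systematic part is

$$
b=\mathbb E_{\boldsymbol x}\big[KL\big(p(y)\,\|\,\hat p(y;\boldsymbol x)\big)\big],
$$

where $KL(p\|\hat p)$ means $\int p\log(p/\hat p)$ even if $\hat p$ is not normalized. The main result controls the random part.

**Proposition 1** (Zheng et al., 2018, Prop. 3). *In the setting of Sec. 2, let $\epsilon>0$ and $N>2+2\log\epsilon^{-1}$. With probability at least $1-2\epsilon$,*

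$$
b-c\le\hat I_{NM}-I\le b+c,
$$

*where*

$$
c=\begin{cases}\dfrac{2(1+\log\epsilon^{-1})\sqrt{\sigma^2/(2N)}}{1+\sqrt{1-2(1+\log\epsilon^{-1})/N}}, & \text{robust},\\[3ex] \sqrt{\dfrac{\sigma^2}{2N\epsilon}}, & \text{empirical}.\end{cases}
$$

One might hope to simplify further by proving the stronger bound in which the robust denominator is replaced by $2$. The next result shows that no argument using only the mean and variance of the scores can do so. It plays no part in the proof of Prop. 1, and is proved in the supplement.

**Proposition 2.** *Let $N\ge1$, $0\le u\le1$ and $q(u)=1+u+u^2/2$. Let $\hat\theta$ solve (4) for i.i.d. real variables $\theta^i$. Let $T_N(u)$ be the supremum of $\mathbb P(\hat\theta-\mu>u/\alpha)$ over all laws with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Then*

$$
\frac14\,q(u)^{-N}\le T_N(u)\le\left(\frac1{q(u)}+\frac1N\right)^N\le13\,q(u)^{-N}.
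$$

To see the obstruction, take $\epsilon=e^{1-N/4}$, which satisfies the sample size condition. The radius with denominator $2$ corresponds to $u=1/4$. Since $q(1/4)<e^{1/4}$, the lower bound exceeds $2\epsilon$ for large $N$.

## 4. Proof of the Deviation Bound

We may assume $\epsilon<1/2$, since otherwise there is nothing to prove.

**Centering.** Split a score as

$$
\theta=\log\frac{p(y\mid x)}{p(y)}+\log\frac{p(y)}{\hat p(y;\boldsymbol x)}.
$$

The score and the first term are integrable, so the second term is too. Its mean is $b$, because $y$ and $\boldsymbol x$ are independent. The scores therefore have mean $\mu=I+b$, and we must show that $\mathbb P(|\hat I_{NM}-\mu|>c)\le2\epsilon$.

**Empirical estimator.** Chebyshev's inequality bounds this probability by $\sigma^2/(Nc^2)=2\epsilon$.

**Robust estimator.** For every real $z$,

$$
e^{\psi(z)}\le 1+z+\frac{z^2}{2}=\frac{1+(1+z)^2}{2}. \tag{5}
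$$

For $z\ge0$ this is the definition of $\psi$. For $z<0$ it follows from $(1+z+z^2/2)(1-z+z^2/2)=1+z^4/4\ge1$.

Put $L=\log\epsilon^{-1}$ and $r=\sqrt{1-2(1+L)/N}$, so that $\alpha c=(1-r^2)/(1+r)=1-r$. The variables $W_i=1+\alpha(\theta^i-\mu-c)$ are thus independent, with mean $r$ and variance $2/N$. If $\hat I_{NM}\ge\mu+c$, then (4), the monotonicity of $\psi$ and (5) give

$$
1=\prod_{i=1}^N e^{\psi(\alpha(\theta^i-\hat I_{NM}))}\le\prod_{i=1}^N e^{\psi(W_i-1)}\le\prod_{i=1}^N\frac{1+W_i^2}{2}. \tag{6}
$$

The last product is always positive, so its expectation bounds the probability of this event:

$$
\mathbb P(\hat I_{NM}\ge\mu+c)\le\left(\frac{1+r^2+2/N}{2}\right)^N=\left(1-\frac LN\right)^N\le\epsilon. \tag{7}
$$

Since $\psi$ is odd, negating the scores negates the estimator. The lower tail therefore obeys the same bound, and adding the two proves Prop. 1. ∎

## 5. Comparison with Earlier Proofs

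**Three intermediate results are removed.** Catoni (2012) reaches the robust radius in four stages:

1. Bound the exponential moments of the estimating function at an arbitrary location (his Prop. 2.1).
2. Convert these into quadratic confidence bounds on that function (Prop. 2.2).
3. Impose a discriminant condition, solve the quadratics, and select the roots that enclose the estimator (Lemma 2.3).
4. Substitute the value of $\alpha$ (Prop. 2.4).

Lugosi & Mendelson (2019) pass through the same stages more briefly. In Sec. 4, the pointwise inequality (6) and the second moment $\mathbb E W_i^2=r^2+2/N$ take the place of the first three. The substitution is the identity $\alpha c=1-r$, and the sample size condition serves only to make $r$ real.

**The principle is unchanged.** The inequality in (5), the use of monotonicity, and the factorization over independent samples are all due to Catoni. Evaluation at a fixed margin appears in general form in van Parys & Zwart (2026, Theorem 1 and Sec. 2.2). What we add is the completed square, which makes the stated radius immediate to verify. The earlier derivations were already short, so the saving is modest in absolute terms.

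## 6. Conclusion

For independent samples with finite MI and finite score variance, the deviation bound of Zheng et al. (2018) reduces to one second moment computation for each estimator. The correction in the robust denominator cannot be dropped on the basis of mean and variance alone. As in the original result, the robust estimator is tuned with the true variance, and the guarantee does not cover reused importance-weighted particles.

## Supplement: Proof of Proposition 2

Let $Z_i=\alpha(\theta^i-\mu)$, which has mean $0$ and variance $2/N$. By strict monotonicity, $\hat\theta-\mu>u/\alpha$ holds exactly when $\sum_i\psi(Z_i-u)>0$.

**Upper bound.** Put $f=e^\psi$. For $z\ge0$ we have $f''(z)=1$. For $z<0$, write $Q=1-z+z^2/2$, so that $f=1/Q$, $(Q')^2=2Q-1$ and $Q''=1$. Then

$$
f''(z)=\frac{3Q-2}{Q^3}=1-\frac{(Q-1)^2(Q+2)}{Q^3}\le1.
$$

The two pieces of $f$ agree to second order at $0$, so Taylor's theorem gives

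$$
f(Z_i-u)\le f(-u)+f'(-u)Z_i+Z_i^2/2.
$$

Hence $\mathbb E f(Z_i-u)\le1/q(u)+1/N$. On the event in question, the positive product $\prod_i f(Z_i-u)$ exceeds $1$. Taking its expectation yields

$$
T_N(u)\le\left(\frac1{q(u)}+\frac1N\right)^N\le e^{q(u)}q(u)^{-N}\le13\,q(u)^{-N},
$$

where the last step uses $q(u)\le5/2$.

**Lower bound.** We use a single rare outlier, as in Catoni's lower bound for the empirical mean (2012, Prop. 6.2). Set $B=\sqrt{6q(u)^N}$ and $a=2/(NB)$. Let $Z_i$ equal $B$ with probability $a/(a+B)$, and $-a$ otherwise. This law has mean $0$ and variance $aB=2/N$.

Suppose at least one $Z_i$ equals $B$. Since $u\le1$ and $0<\psi'\le1$,

$$
\sum_i\psi(Z_i-u)\ge\psi(B-1)-N\psi(u+a)\ge\log\frac{1+B^2}{2}-N\log q(u)-\frac2B\ge\log3-\frac2{\sqrt6}>0.
$$

By Bernoulli's inequality, the probability that some $Z_i$ equals $B$ is

$$
1-\left(1+\frac aB\right)^{-N}\ge1-\frac1{1+2/B^2}=\frac1{3q(u)^N+1}\ge\frac14\,q(u)^{-N}.
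$$

This proves Prop. 2. ∎
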